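\documentclass[a4paper,10pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\mathcal{E}}
\newcommand{\pol}{\mathcal{P}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Policy Search: Any Convex Space Can Be Cleared of \\ Bad Local Optima, but Not Always by Greedy Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Local Policy Search over a convex policy space is known to find a good policy when the space is nearly closed under the greedy step. We ask whether a space that has bad local optima can be repaired by adding policies to it, at a cost that does not depend on the number of states. We show that it always can. In any discounted Markov Decision Process, any convex space of dimension $d$ lies in a convex space where \emph{every local optimum is $\delta$-optimal in every state}, for every positive start distribution, and whose dimension depends only on $d$, $\delta$ and the discount factor. We then show that greedy closure cannot deliver such a result. For every discount factor, there are two-action problems where the two constant deterministic policies form an exactly closed set, while any nearly closed convex space that contains the uniform policy must approximate \emph{all} policies. We discuss what this means for the comparison between policy search and approximate dynamic programming.
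\end{abstract}

\section{Introduction}

We consider discounted Markov Decision Processes (MDP) with too many states for all policies to be searched. Local Policy Search (LPS) fixes a smaller policy space and climbs the value function, averaged over a start distribution, until it reaches a local optimum. Building on the analysis of Conservative Policy Iteration by \citet{KL02}, \citet{SG13} proved that over a \emph{convex} space any local optimum has a global guarantee. Their error term, the \emph{greedy complexity}, measures how far the space is from containing a greedy policy for each of its own members.

Conditions of this kind have become the usual way to certify policy search \citep{BR24,Russo23}, and they cannot simply be dropped: a space may contain an optimal policy and still have a bad local optimum \citep[Example~1]{BR24}. Recent works avoid closure by assuming gradient dominance directly \citep{SKM25}, or by changing the objective and the way policies are executed \citep{DQ26}.

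In these analyses the space is given. Suppose now that we hold a space that we want to keep, and that it has bad local optima. \emph{Can it be repaired by adding policies, without its size growing with the number of states?} The bound of Scherrer and Geist suggests adding the missing greedy policies. But convexity then brings in new mixtures, which have new greedy policies and may be new local optima, and it is not clear that this stops. To our knowledge the question has not been studied.

Our answer has two parts. First, \emph{any convex space can be repaired} within a dimension that depends neither on the number of states nor on the number of actions (Theorem~\ref{th:repair}). The policies remain stationary, the objective is unchanged, and no concentrability coefficient appears. A variant covers approximate local optima (Theorem~\ref{th:approx}). Second, \emph{the repair cannot in general go through the greedy complexity}: making this term small may force a convex space to grow from one policy to nearly all policies (Theorem~\ref{th:closure}). Section~\ref{sec:background} fixes notations, and Section~\ref{sec:main} states and proves these results. Section~\ref{sec:discussion} relates them to earlier work and examines their cost. Section~\ref{sec:conclusion} lists what remains open.

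\section{Background and notations}
\label{sec:background}

An MDP \citep{Puterman94} has finite sets $\s$ and $\A$ of states and actions, a kernel $P$, a reward $r$ with values in $[-1,1]$ and a discount factor $\gamma\in(0,1)$. We write $H=\frac1{1-\gamma}$. Distributions are row vectors and inequalities are componentwise. A policy $\pi$ is stationary and possibly stochastic, and $P_\pi$ is its transition matrix. For $v\in\mathbb{R}^\s$, let
\[
Q_v(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s'),\quad [T_\pi v](s)=\sum_a\pi(a|s)Q_v(s,a),\quad [Tv](s)=\max_aQ_v(s,a).
\]
The fixed points of $T_\pi$ and $T$ are $v_\pi$ and $v_*$. A policy $\sigma$ is greedy for $v$ if $T_\sigma v=Tv$. The occupancy measure $d_{\nu,\pi}=(1-\gamma)\nu(I-\gamma P_\pi)^{-1}$ satisfies $d_{\nu,\pi}\ge(1-\gamma)\nu$. We write $C_\nu$ for the least constant, possibly infinite, such that $d_{\nu,\pi}\le C_\nu\nu$ for all policies $\pi$.

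A \emph{convex space} $\Pi$ is a nonempty compact convex set of policies, and $\dim\Pi$ is its affine dimension. A policy $\pi\in\Pi$ is an \emph{$\epsilon$-local optimum} of $J_\nu(\pi)=\nu v_\pi$ if the derivative of $J_\nu$ at $\pi$ in the direction $\pi'-\pi$ is at most $\epsilon$ for all $\pi'\in\Pi$. By Theorem~1 of \citet{SG13}, this is equivalent to
\begin{equation}
\label{eq:local}
\forall\pi'\in\Pi,\qquad d_{\nu,\pi}(T_{\pi'}v_\pi-v_\pi)\le(1-\gamma)\epsilon .
\end{equation}
We say \emph{local optimum} when $\epsilon=0$. This includes local maxima and saddle points. The two versions of the greedy complexity of a compact set of policies are
\[
\e_\nu(\Pi)=\max_{\pi\in\Pi}\min_{\pi'\in\Pi}d_{\nu,\pi}(Tv_\pi-T_{\pi'}v_\pi),\qquad
\e'_\nu(\Pi)=\max_{\pi\in\Pi}\min_{\pi'\in\Pi}\nu(Tv_\pi-T_{\pi'}v_\pi),
\]
and $\e'_\nu\le H\e_\nu$. Theorem~3 of \citet{SG13} states that any $\epsilon$-local optimum over a convex space satisfies, for any distribution $\mu$ and optimal policy $\pi_*$,
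\begin{equation}
\label{eq:sg}
\mu(v_*-v_\pi)\le H\left\|\frac{d_{\mu,\pi_*}}{\nu}\right\|_\infty\big(H\e_\nu(\Pi)+\epsilon\big).
\end{equation}
For a set $\pol$ of deterministic policies, $\e'_\nu(\pol)$ plays the same role in the guarantee of Direct Policy Iteration (DPI) \citep{LGM10}. Since the space $\{\pi_*\}$ has zero greedy complexity, the whole difficulty of our question comes from having to keep the given policies.

\section{Main results}
\label{sec:main}

\subsection{Any convex space can be repaired}

Closure asks a space to respond to its own members. We will use a sequence of spaces, each of which only has to respond to the previous one.

\begin{definition}[stack]
The stack of the convex spaces $\Pi_0\subseteq\Pi_1\subseteq\dots\subseteq\Pi_K$ is
\[
\Pi=\Big\{\tfrac1K(\pi_1+\dots+\pi_K)\ :\ \pi_k\in\Pi_k\text{ for }1\le k\le K\Big\}.
\]
\end{definition}
A stack is a convex space, and $\Pi_0\subseteq\Pi\subseteq\Pi_K$.

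\begin{definition}[overridden value]
For $1\le k\le K$ and a policy $\rho$, we write $v_{k,\rho}$ for the fixed point of $T_{k,\rho}=\lambda_kT_\rho+(1-\lambda_k)T$, where $\lambda_k=\frac{k-1}K$.
\end{definition}
This is the optimal value of an agent whose action is overridden by $\rho$ with probability $\lambda_k$ at each step. In particular $\|v_{k,\rho}\|_\infty\le H$ and $v_{1,\rho}=v_*$.

If the components $\pi_k,\dots,\pi_K$ of a policy are greedy for its value, then this value is an overridden value, and it is determined by $\pi_1,\dots,\pi_{k-1}$. This allows a backward induction on $k$, which gives our first result.

\begin{theorem}
\label{th:repair}
For any $\gamma$, any $\delta>0$ and any integer $d\ge0$, there is a number $D(d,\gamma,\delta)$ with the following property. In any MDP with discount factor $\gamma$, any convex space $\Pi_0$ of dimension at most $d$ is contained in a convex space $\Pi$ of dimension at most $D(d,\gamma,\delta)$ such that, for every distribution $\nu>0$, every local optimum $\pi$ of $J_\nu$ over $\Pi$ satisfies
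\[
\|v_*-v_\pi\|_\infty\le\delta .
\]
\end{theorem}

The proof relies on a standard residual estimate.

\begin{lemma}
\label{lem:residual}
Let $v\in\mathbb{R}^\s$ and $\xi=T_{k,\rho}v-v$. There are policies $\pi^-$ and $\pi^+$ such that
\[
(I-\gamma P_{\pi^-})^{-1}\xi\le v_{k,\rho}-v\le(I-\gamma P_{\pi^+})^{-1}\xi .
\]
\end{lemma}
\begin{proof}
The operator $T_{k,\rho}$ is the maximum of $T_{\pi}$ over the policies $\pi=\lambda_k\rho+(1-\lambda_k)\sigma$. Let $\pi^-$ attain the maximum at $v$, and $\pi^+$ at $v_{k,\rho}$. The function $u=v_{k,\rho}-v$ satisfies $u-\xi=T_{k,\rho}v_{k,\rho}-T_{k,\rho}v$, so $\gamma P_{\pi^-}u\le u-\xi\le\gamma P_{\pi^+}u$. The result follows because $(I-\gamma P_{\pi^\pm})^{-1}$ is nonnegative.
\end{proof}

We record three facts. First, the lemma applied to $T_{k,\rho'}$ and $v=v_{k,\rho}$ gives
\begin{equation}
\label{eq:lip}
\|v_{k,\rho'}-v\|_\infty\le H\|T_{\rho'}v-T_\rho v\|_\infty,\qquad
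\nu|v_{k,\rho'}-v|\le2C_\nu H\,\nu|T_{\rho'}v-T_\rho v| .
\end{equation}
Next, take $\pi=\frac1K\sum_k\pi_k$ in a stack. Let $\rho_k\in\Pi_{k-1}$ be the average of $\pi_1,\dots,\pi_{k-1}$, with $\rho_1$ arbitrary in $\Pi_0$, and set
\[
e_k=Tv_\pi-T_{\pi_k}v_\pi\ge0,\qquad u_k=v_{k,\rho_k}-v_\pi .
\]
Then $u_1=v_*-v_\pi$ and $T_{k,\rho_k}v_\pi-v_\pi=\frac1K\sum_{j\ge k}e_j$, so the lemma gives
\begin{equation}
\label{eq:uk}
u_k\ge0,\qquad\|u_k\|_\infty\le\frac HK\sum_{j\ge k}\|e_j\|_\infty,\qquad\nu u_k\le\frac{C_\nu H}K\sum_{j\ge k}\nu e_j .
\end{equation}
Finally, the components can be changed one at a time. If $\pi$ is an $\epsilon$-local optimum over the stack, \eqref{eq:local} therefore implies
\begin{equation}
\label{eq:comp}
\forall\pi'_k\in\Pi_k,\qquad d_{\nu,\pi}(T_{\pi'_k}v_\pi-T_{\pi_k}v_\pi)\le K(1-\gamma)\epsilon .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:repair}]
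Let $K=\lceil4H\rceil$ and $\tau=\delta/(3\cdot2^K)$. We build $\Pi_k$ from $\Pi_{k-1}$, and let $\Pi$ be the stack.

\emph{Construction.} For the norm $\max_s\|\rho(\cdot|s)\|_1$, the space $\Pi_{k-1}$ has diameter at most $2$, and $\rho\mapsto v_{k,\rho}$ is $H^2$-Lipschitz by \eqref{eq:lip}. By the usual volume bound, the set $\{v_{k,\rho}:\rho\in\Pi_{k-1}\}$ contains a $\tau$-net $\hat v_1,\dots,\hat v_n$ for the supremum norm, with
\[
n\le(1+4H^2/\tau)^{\dim\Pi_{k-1}} .
\]
Let $\sigma_i$ be a deterministic greedy policy for $\hat v_i$, and define the rounded gaps
\[
g_i(s,a)=\big\lceil\big([T\hat v_i](s)-Q_{\hat v_i}(s,a)\big)/\tau\big\rceil\in\{0,\dots,\lceil2H/\tau\rceil\}.
\]
The \emph{type} of $(s,a)$ is the list of the numbers $g_i(s,a)$ and $g_i(s,\sigma_j(s))$, for $1\le i,j\le n$. There are at most $\Theta=(1+\lceil2H/\tau\rceil)^{n+n^2}$ types.

A \emph{rule} $f$ maps types to $\{0,\dots,n\}$. It turns a policy $\rho$ into the policy $f\rho$ that draws $a\sim\rho(\cdot|s)$, plays $a$ if $f$ maps the type of $(s,a)$ to $0$, and plays $\sigma_j(s)$ if it maps it to $j\ge1$. The map $\rho\mapsto f\rho$ is linear. Set
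\[
\Pi_k=\conv\{f\rho\ :\ f\text{ a rule},\ \rho\in\Pi_{k-1}\}.
\]
Then $\Pi_{k-1}\subseteq\Pi_k$ and $1+\dim\Pi_k\le(n+1)^\Theta(1+\dim\Pi_{k-1})$. Iterating $K$ times bounds $\dim\Pi$ in terms of $d$, $\gamma$ and $\delta$.

For an integer $\theta$, let $f_{i,\theta}$ be the rule that replaces $a$ by $\sigma_i(s)$ when $g_i(s,a)>\theta$. Any rule $f$ followed by $f_{i,\theta}$ is again a rule, since the type of $(s,a)$ records the value of $g_i$ at every action that $f$ may output. Hence $f_{i,\theta}$ maps $\Pi_k$ into itself.

\emph{Analysis.} Let $\pi=\frac1K\sum_k\pi_k$ be a local optimum for some $\nu>0$, and fix $k$. In the net used at level $k$, pick $\hat v_i$ within $\tau$ of $v_{k,\rho_k}$. As $u_k\ge0$, the function $\hat v_i-v_\pi$ takes its values in an interval of length $o=\|u_k\|_\infty+2\tau$. So every difference $Q_v(s,a)-Q_v(s,a')$ changes by at most $o$ between $v=\hat v_i$ and $v=v_\pi$.

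Let $\theta=\lceil o/\tau\rceil$. If $g_i(s,a)>\theta$, then $Q_{\hat v_i}(s,\sigma_i(s))-Q_{\hat v_i}(s,a)>o$, and thus $Q_{v_\pi}(s,\sigma_i(s))>Q_{v_\pi}(s,a)$. Every replacement made by $f_{i,\theta}$ is therefore a strict improvement. Since $d_{\nu,\pi}>0$, Equation~\eqref{eq:comp} with $\pi'_k=f_{i,\theta}\pi_k$ and $\epsilon=0$ shows that $\pi_k$ only plays actions with $g_i(s,a)\le\theta$. These actions are within $o+\tau$ of the best one for $\hat v_i$, hence within $2o+\tau$ of the best one for $v_\pi$. That is,
\[
\|e_k\|_\infty\le2\|u_k\|_\infty+5\tau .
\]
Put $U_k=\frac HK\sum_{j\ge k}\|e_j\|_\infty$, so that $U_{K+1}=0$ and $\|u_k\|_\infty\le U_k$ by \eqref{eq:uk}. As $H/K\le1/4$, we get $U_k\le U_{k+1}+\frac14(2U_k+5\tau)$, or $U_k\le2U_{k+1}+\frac52\tau$. Hence $\|v_*-v_\pi\|_\infty\le U_1\le\frac52\,2^K\tau\le\delta$.
\end{proof}

Theorem~\ref{th:repair} uses exact local optimality to control states of very small weight. When the concentrability coefficient is bounded, approximate local optimality is enough, and the repaired space is only polynomially larger than the given one.

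\begin{theorem}
\label{th:approx}
Let $\delta>0$, assume that $C_\nu\le C<\infty$, and let $K=\lceil4(CH)^3\rceil$. The convex hull $\Pi_0$ of any $m\ge2$ policies is contained in the convex hull $\Pi$ of at most $m^{c(\gamma,C,\delta)}$ policies such that, for all $\epsilon\ge0$, every $\epsilon$-local optimum $\pi$ of $J_\nu$ over $\Pi$ satisfies
\[
\nu(v_*-v_\pi)\le\delta+2^{K+1}CH\epsilon .
\]
\end{theorem}
\begin{proof}
Let $\kappa=CH$, $\tau=2^{-K}\delta$ and $n=\lceil(2\kappa H/\tau)^2\rceil$. Let $\pol_0$ be the given policies. To form $\pol_k$, add to $\pol_{k-1}$ one greedy policy for $v_{k,\rho'}$, for each average $\rho'$ of $n$ elements of $\pol_{k-1}$ (repetitions allowed). Then $|\pol_k|\le|\pol_{k-1}|^{n+1}$. The stack $\Pi$ of the spaces $\Pi_k=\conv\pol_k$ is thus the convex hull of at most $m^{K(n+1)^K}$ policies.

Let $\pi=\frac1K\sum_k\pi_k$ be an $\epsilon$-local optimum, fix $k$, and write $v=v_{k,\rho_k}$. We use Maurey's sampling argument \citep{Pisier81}. Draw $n$ independent elements of $\pol_{k-1}$ according to weights representing $\rho_k$, and let $\rho'$ be their average. Each $[T_{\rho'}v](s)$ is an average of $n$ independent variables bounded by $H$, with mean $[T_{\rho_k}v](s)$. Some outcome therefore has $\nu|T_{\rho'}v-T_{\rho_k}v|\le H/\sqrt n$. By \eqref{eq:lip}, $\hat v=v_{k,\rho'}$ then satisfies $\nu|\hat v-v_\pi|\le\nu u_k+\tau$.

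Let $\sigma\in\pol_k$ be greedy for $\hat v$, and let $\sigma'$ be greedy for $v_\pi$. Since $T_{\sigma'}\hat v\le T_\sigma\hat v$,
\[
0\le Tv_\pi-T_\sigma v_\pi\le\gamma(P_\sigma+P_{\sigma'})|\hat v-v_\pi| .
\]
We have $\gamma\nu P_\sigma\le\nu(I-\gamma P_\sigma)^{-1}\le\kappa\nu$, and likewise for $\sigma'$. Hence $\nu(Tv_\pi-T_\sigma v_\pi)\le2\kappa(\nu u_k+\tau)$. Equation~\eqref{eq:comp} with $\pi'_k=\sigma$, together with $(1-\gamma)\nu\le d_{\nu,\pi}\le C\nu$, now gives
\[
\nu e_k\le2\kappa^2(\nu u_k+\tau)+K\epsilon .
\]
Put $U_k=\frac\kappa K\sum_{j\ge k}\nu e_j$, which bounds $\nu u_k$ by \eqref{eq:uk}. Then $U_k\le U_{k+1}+\frac12(U_k+\tau)+\kappa\epsilon$, and so $\nu u_1\le U_1\le2^K(\tau+2\kappa\epsilon)$.
\end{proof}

\subsection{Greedy closure can require almost every policy}

We now show that results like these cannot be obtained by making the right-hand side of \eqref{eq:sg} small. Write $\mathrm{dist}_\nu(\pi,\Pi)=\min_{\pi'\in\Pi}\E_{s\sim\nu}\big[\frac12\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1\big]$.

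\begin{theorem}
\label{th:closure}
For any $\gamma\in(0,1)$ and $\delta>0$, there are a constant $c=c(\gamma,\delta)$ and two-action MDPs with discount factor $\gamma$ and arbitrarily many states such that, with $\nu$ uniform:
\begin{enumerate}
\item[(i)] $\nu P_{\pi_1}\cdots P_{\pi_j}\le2\nu$ for every sequence of policies, so that $C_\nu\le2$;
\item[(ii)] the set $\pol$ of the two constant deterministic policies has $\e'_\nu(\pol)=0$;
\item[(iii)] every convex space $\Pi$ that contains the uniform policy satisfies
\[
\mathrm{dist}_\nu(\pi,\Pi)\le x:=\delta+c\,\e'_\nu(\Pi)\qquad\text{for \emph{all} policies }\pi .
\]
Consequently $\dim\Pi\ge(1-4x)|\s|$. If $x\le\frac12$, then $\Pi$ is not the convex hull of fewer than $\exp\big((1-2x)^2|\s|/2\big)$ policies.
\end{enumerate}
\end{theorem}

The idea is that mixing policies and then taking a greedy step can act as a logical gate, so that a closed convex space contains the result of any computation. An approximately closed space may corrupt a fixed fraction of the states at each step, and the number of steps grows with $|\s|$. The computation must therefore correct its own errors.

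We need two lemmas. The first one builds an MDP with prescribed advantages. Call the actions $+1$ and $-1$, and identify a policy with its mean action $y\in[-1,1]^\s$, so that the uniform policy is $0$. With $\Delta_y(s)=\frac12(Q_{v_y}(s,1)-Q_{v_y}(s,-1))$, and with products of vectors taken componentwise,
\begin{equation}
\label{eq:gap}
Tv_y-T_{y'}v_y=|\Delta_y|-y'\Delta_y=|\Delta_y|\,|y'-\sign\Delta_y| .
\end{equation}

\begin{lemma}
\label{lem:realize}
Let $X$ be a finite set partitioned into blocks of size $L-1$. Let $b\in[-1,1]^X$, and let $W\in\mathbb{R}^{X\times X}$ have absolute row and column sums at most $\gamma/(10L)$. There is an MDP satisfying (i), whose states are $X$ and one extra state per block, such that for every policy $y$ we have $\Delta_y=0$ on the extra states and
\begin{equation}
\label{eq:normal}
\Delta_y=b+W(y\Delta_y)\quad\text{on }X .
\end{equation}
Moreover, $\|\Delta_y\|_\infty\le\frac{10}9$ and $\|\Delta_y-\Delta_{y'}\|_1\le\|y-y'\|_1$.
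\end{lemma}
\begin{proof}
Let $\zeta=\frac1{2L}$ and $\bar\gamma=\gamma\zeta$. With $|W|$ the entrywise absolute value, set $N=\sum_{k\ge1}|W|^k$ and $B=W(I-N)$. The row and column sums of $N$ are at most $\bar\gamma/4$, and $|B|\le|W|+|W|N=N$. So for $a=\pm1$, the matrix $\bar P_a=(N+aB)/\bar\gamma$ lies between $0$ and $2N/\bar\gamma$, whose row and column sums are at most $\frac12$. Make $\bar P_a$ stochastic by sending the missing mass of each row to the extra state of its block, and let extra states be absorbing. Define
\[
P(\cdot|s,a)=\zeta\bar P_a(s,\cdot)+(1-\zeta)\nu ,
\]
with $r(s,a)=a\,b(s)$ on $X$ and $r=0$ elsewhere. The columns of any $\bar P_y$ sum to at most $L$. A distribution $\mu\le2\nu$ thus satisfies $\mu P_y\le(2\zeta L+1-\zeta)\nu\le2\nu$, which gives (i).

The restart term only adds a constant to values, so $v_y$ differs by a constant from the solution of $\bar v=r_y+\bar\gamma\bar P_y\bar v$, where $r_y$ is the mean reward of $y$. This solution vanishes on the extra states. On $X$, we have $\Delta_y=b+B\bar v$ and $\bar v=N\bar v+y\Delta_y$. Hence $B\bar v=W(I-N)\bar v=W(y\Delta_y)$, which is \eqref{eq:normal}. Finally, $W$ has norm at most $\frac1{10}$ on $\ell_\infty$ and $\ell_1$. The last two claims follow from \eqref{eq:normal} and from $\Delta_y-\Delta_{y'}=W((y-y')\Delta_y)+W(y'(\Delta_y-\Delta_{y'}))$.
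\end{proof}

The second lemma provides the error-correcting computation. A \emph{word} on a finite set $G$ is an element of $\{-1,0,1\}^G$, where $0$ stands for an unknown bit. The distance between two words is the fraction of positions where they differ.

\begin{lemma}
\label{lem:generate}
There are absolute constants $p,q,c_0$ and arbitrarily large finite sets $G$, each equipped with \emph{seeds} $z^1,\dots,z^p\in\{\pm1\}^G$ and permutations $\phi_1,\dots,\phi_q$, such that the following holds for all $\eta\ge0$. Let $Z$ be a nonempty set of words. If every seed, and every word
\begin{equation}
\label{eq:gate}
-\min(z,z')\circ\phi_j\qquad(z,z'\in Z,\ 1\le j\le q),
\end{equation}
is within distance $\eta$ of $Z$, then every element of $\{\pm1\}^G$ is within distance $c_0\eta$ of $Z$.
\end{lemma}
\begin{proof}
We list the seeds and permutations as they are needed, starting with the constant word $1$ and the identity. The gate \eqref{eq:gate} then expresses $-z$, $\min$, $\max$, $z\circ\phi_j$, and the product $zz'=\max(\min(z,z'),\min(-z,-z'))$. The gate is $1$-Lipschitz in each argument. By induction, a formula (a tree of gates) with at most $R$ nodes, whose leaves are seeds or elements of $Z$, has its value within $R\eta$ of $Z$. All formulas below have size at most an absolute constant $R$.

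\emph{The group.} The kernel of $\mathrm{SL}_3(\mathbb{Z})\to\mathrm{SL}_3(\mathbb{Z}/3\mathbb{Z})$ has finite index, so it is finitely generated and has Kazhdan's property (T). Fix a finite symmetric generating set $\Sigma$ that contains the identity. By Margulis's argument \citep[see][Chapter~3]{Lubotzky94}, there is $\lambda<1$ such that, in every finite quotient, averaging over right multiplications by $\Sigma$ has $\ell_2$-norm at most $\lambda$ on functions of mean zero. Let $G$ be the image of this kernel in $\mathrm{SL}_3(\mathbb{Z}/3^k\mathbb{Z})$. It is a $3$-group, so its order is odd, and this order tends to infinity with $k$.

Let $h_1,\dots,h_n$ list, with multiplicity, all products of a fixed large number of elements of $\Sigma$. We choose this number, independently of $G$, so that two properties hold. Averaging over the $h_i$ has norm at most $10^{-4}$ on functions of mean zero. And there is a binary linear code $\code_0$ of length $n\ge2$, dimension at least $3n/4$ and minimum distance larger than $n/50$, as the Gilbert--Varshamov bound guarantees for large $n$. We write bits as $\pm1$, so that addition of codewords is their product. We add the left and right multiplications by elements of $\Sigma$ to the permutations.

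\emph{The code.} Consider tuples $\mathbf{x}=(x_1,\dots,x_n)$ of words. Their distance is the fraction of the $n|G|$ positions where they differ. The left view at $g$ is $(x_i(g))_i$ and the right view at $g$ is $(x_i(gh_i^{-1}))_i$. Each position belongs to one view of each kind. Let $\code$ be the set of tuples all of whose views lie in $\code_0$. It is a linear code of dimension at least $n|G|-2|G|\frac n4\ge|G|$.

This code is invariant under the translations $(\sigma\mathbf{x})_i(g)=x_i(\sigma^{-1}g)$, so it is a submodule of $\mathbb{F}_2[G]^n$. Since $|G|$ is odd, Maschke's theorem makes it a direct summand. It is therefore spanned by the translates of $n$ codewords. We add their $n^2$ components to the seeds.

\emph{The decoder.} Define a map on $\{-1,0,1\}^n$ by
\[
\mathrm{dec}(\xi)_i=\max\Big\{\min_{j\in J}\chi'_j\xi_j\ :\ \chi'\in\code_0,\ \chi'_i=1,\ |J|\ge0.99n\Big\},
\]
with $\max\emptyset=-1$. We claim that $\mathrm{dec}(\xi)=\chi$ whenever $\xi$ agrees with $\chi\in\code_0$ on a set $J_0$ of at least $0.99n$ positions. If $\chi_i=1$, the term $(\chi,J_0)$ equals $1$. If $\chi_i=-1$, each $\chi'$ in the maximum differs from $\chi$ in more than $n/50$ positions, hence somewhere in $J\cap J_0$, and every term equals $-1$.

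Let $\mathrm{Dec}$ apply $\mathrm{dec}$ to all left views and then to all right views. Its components are formulas of bounded size. Suppose that $\mathbf{x}$ is at distance $\varepsilon\le1/20000$ from $\bc\in\code$. Call a left view bad if it has more than $n/100$ errors. The fraction $f$ of bad left views is at most $100\varepsilon\le1/200$, and after the first round all errors lie in these views. In a random right view, the proportion of positions that come from bad left views has mean $f$ and variance at most $10^{-8}f$. By Chebyshev's inequality, it exceeds $1/100$ with probability at most $200^2\cdot10^{-8}f\le\varepsilon/4$. Thus $\mathrm{Dec}(\mathbf{x})$ is within $\varepsilon/4$ of $\bc$.

\emph{All codewords are reached.} Let $\theta=2R\eta$. We may assume that $\theta\le1/40000$, as otherwise the lemma is trivial for $c_0\ge80000R$. Say that a codeword is reached if it is within $\theta$ of $Z^n$. The constant codeword and the $n$ generators are reached. Suppose that $\bc,\bc'$ are within $\theta$ of $\mathbf{x},\mathbf{x}'\in Z^n$, and let $\sigma\in\Sigma$. Then $\mathbf{x}\cdot\sigma\mathbf{x}'$ is within $2\theta$ of $\bc\cdot\sigma\bc'$. So $\mathrm{Dec}(\mathbf{x}\cdot\sigma\mathbf{x}')$ is within $\theta/2$ of this codeword. Being given by formulas, it is also within $R\eta=\theta/2$ of $Z^n$. Hence $\bc\cdot\sigma\bc'$ is reached. Reached codewords are thus closed under translation and addition, so every codeword is reached.

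\emph{All words are approximated.} Choose $|G|$ positions on which $\code$ takes every sign pattern, and index them by $g\in G$ as $(i(g),\psi(g))$. On $G_i=\{g:i(g)=i\}$ the map $\psi$ is injective, so it extends to a permutation $\psi_i$ of $G$. Let $m_i$ equal $1$ on $G_i$ and $-1$ elsewhere. Add the $\psi_i$ to the permutations and the $m_i$ to the seeds. Any $z\in\{\pm1\}^G$ equals $\max_i\min(m_i,\bc_i\circ\psi_i)$ for some $\bc\in\code$. Replacing $\bc$ by a tuple of $Z^n$ within $\theta$ of it moves this word by at most $n\theta$. So $z$ is within $n\theta+R\eta=(2n+1)R\eta$ of $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:closure}]
Take $G$ from Lemma~\ref{lem:generate}. Let $\ell=p+q+3$. Choose $M\ge q$ so that $L=M+\ell+2$ satisfies $(\ell+2)/L\le\delta$, and let $w=\gamma/(100qL)$. We apply Lemma~\ref{lem:realize} with one block for each $g\in G$. A block consists of $\ell$ \emph{dial} states and of $M+1$ \emph{register} states $(0,g),\dots,(M,g)$. For a function $u$ on states, $u_i$ denotes $g\mapsto u(i,g)$. Entries of $W$ that are not specified below are zero.

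\emph{The dial.} Set $b=1$ on dial states. Within a block, give $W$ the entry $w$ in the row of the $(h+1)$-th dial state and the column of the $h$-th. By \eqref{eq:normal},
\begin{equation}
\label{eq:dial}
\Delta_y\ge\tfrac12\quad\text{on dial states, for every policy }y .
\end{equation}
If $y=t$ on all dial states, then $y\Delta_y$ equals $f_h(t)=t+wt^2+\dots+w^{h-1}t^h$ at the $h$-th one. The polynomials $1,f_1,\dots,f_\ell$ form a basis of the polynomials of degree at most $\ell$.

\emph{The registers.} Give $W$ the entry $w$ at $((i,g),(i-1,g))$ for $1\le i\le M$, and at $((0,g),(j,\phi_j(g)))$ for $1\le j\le q$. Fix $\ell+1$ distinct values of $t$, called \emph{modes}: $-1$, $0$, $1$, and $p+q+1$ values in $[\frac12,1)$. To each mode attach a function $\beta$ on register states, which is zero where it is not specified:
\begin{center}
\begin{tabular}{ll}
$t\in\{-1,0,1\}$: & $\beta=1$ everywhere;\\
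seed mode $k$, for $1\le k\le p$: & $\beta_0=z^k$;\\
gate mode $j$, for $1\le j\le q$: & $\beta_0=tw/2$ and $\beta_j=-1$;\\
shift mode: & $\beta_0=1$ and $\beta_1=-2tw/3$.
\end{tabular}
\end{center}
For a register state $s$, let $W_{s,h}$ be the entry in row $s$ and in the column of the $h$-th dial state of its block. By interpolation, choose $b(s)$ and these entries so that
\[
b(s)+\sum_{h=1}^\ell W_{s,h}f_h(t)=\alpha\beta(s)\quad\text{in each mode }t .
\]
They are $O(\alpha)$ uniformly in $G$. A small enough $\alpha>0$, depending only on $\gamma$ and $\delta$, thus ensures the assumptions of Lemma~\ref{lem:realize}. This defines the MDP and proves (i).

For a policy $u$, let $\hat u$ be $u$ with its dial values replaced by $1$. Given a mode $t$, let $\Gamma=\Delta_{t\hat u}/\alpha$ on register states. Equation~\eqref{eq:normal} becomes
\begin{equation}
\label{eq:Gamma}
\Gamma_0=\beta_0+tw\sum_{j=1}^q(u_j\Gamma_j)\circ\phi_j,\qquad\Gamma_i=\beta_i+tw\,u_{i-1}\Gamma_{i-1}\quad(1\le i\le M).
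\end{equation}
Since $qw\le0.01$, we get $|\Gamma|\le2$, and then
\begin{equation}
\label{eq:small}
|\Gamma_0-\beta_0|\le0.02,\qquad|\Gamma_i-\beta_i|\le0.02/q\quad(i\ge1).
\end{equation}
With $u=1$ and $t=\pm1$, Equations~\eqref{eq:dial} and \eqref{eq:small} show that the constant policy $+1$ is greedy for the values of both constant policies. This proves (ii).

\emph{One step inside $\Pi$.} Let $\Pi$ be a convex space containing $0$, and set
\[
E=\e'_\nu(\Pi),\qquad\omega=(w/10)^M,\qquad\eta=\frac{50LE}{\alpha\omega},\qquad\mathcal{U}=\{u\in\Pi:\|u-\hat u\|_1\le2E|\s|\}.
\]
The set $\mathcal{U}$ is convex. By \eqref{eq:gap}, for each $y\in\Pi$ some $y'\in\Pi$ has $\sum_s(|\Delta_y|-y'\Delta_y)(s)\le E|\s|$. By \eqref{eq:dial}, any such $y'$ lies in $\mathcal{U}$, which is therefore nonempty.

Let $u\in\mathcal{U}$ and let $t\ge0$ be a mode. Then $y=tu$ belongs to $\Pi$ by convexity. Call $u^+$ the corresponding $y'$. As $\|\Delta_{tu}-\Delta_{t\hat u}\|_1\le2E|\s|$, we have $\sum_s(|\Delta_{t\hat u}|-u^+\Delta_{t\hat u})(s)\le5E|\s|$. Using $|\s|=L|G|$, we obtain
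\begin{equation}
\label{eq:step}
\sum_{s:\,|\Gamma(s)|\ge\omega}|u^+(s)-\sign\Gamma(s)|\le\frac{\eta|G|}{10}.
\end{equation}
Say that a number $\xi$ \emph{encodes} $a\in\{-1,0,1\}$ if $a=0$ or $a\xi\ge0.9$. By \eqref{eq:step}, outside a fraction $\eta$ of the blocks, $u^+$ encodes $\sign\Gamma$ wherever $|\Gamma|\ge\omega$. For instance, the mode $t=0$ gives a policy $u^\circ\in\mathcal{U}$ that encodes $1$ in all registers, outside a fraction $\eta$ of the blocks.

\emph{The shift mode.} Let $u',u''\in\mathcal{U}$ and $u=\frac13u'+\frac23u''$. Fix a block, $1\le j\le M$ and signs $a_1,\dots,a_j$. We claim the following.
\begin{quote}
$(*)$ If $u'_0$ encodes $a_1$ and $(u''_0,u''_1,\dots,u''_{j-1})$ encodes $(1,a_1a_2,\dots,a_{j-1}a_j)$ in this block, then $(\Gamma_0,\dots,\Gamma_j)$ has signs $(1,a_1,\dots,a_j)$ there, with absolute values at least $\omega$.
\end{quote}
Indeed, by \eqref{eq:Gamma} and \eqref{eq:small}, we have $\Gamma_0\ge0.98$ and
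\[
\frac{a_1\Gamma_1}{tw}=a_1\Big(\frac{u'_0}3-\frac23(1-u''_0)+u_0(\Gamma_0-1)\Big)\ge0.3-0.07-0.02\ge0.2 .
\]
For $1\le i<j$, we have $a_ia_{i+1}u_i\ge0.6-\frac13\ge0.2$ and $\Gamma_{i+1}=tw\,u_i\Gamma_i$. Since $t\ge\frac12$, induction gives $a_i\Gamma_i\ge(w/10)^i\ge\omega$.

\emph{Any word can be written in register $0$.} Let $Z$ be the set of words that are encoded by $u_0$ at every $g$, for some $u\in\mathcal{U}$. A word that is encoded outside a fraction $\varepsilon$ of the blocks is within $\varepsilon$ of $Z$, since we may set it to $0$ on these blocks. The seed modes thus put every seed within $\eta$ of $Z$.

Let $z,z'\in Z$. Apply $(*)$ with $u'_0$ encoding $z$, with $u''=u^\circ$, and with $a_1=\dots=a_M=z(g)$ at each $g$ where $z(g)\ne0$. This gives a policy of $\mathcal{U}$ that encodes $z$ in all of the registers $1,\dots,M$, outside a fraction $2\eta$ of the blocks. Do the same for $z'$, and let $u$ be the average of the two policies. In gate mode $j$, Equations~\eqref{eq:Gamma} and \eqref{eq:small} give
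\[
\Big|\frac{\Gamma_0}{tw}-\Big(\frac12-u_j\circ\phi_j\Big)\Big|\le0.02 .
\]
Outside a fraction $4\eta$ of the blocks, $u_j\ge0.9$ where $\min(z,z')=1$, and $u_j\le0.05$ where $\min(z,z')=-1$. At the preimages under $\phi_j$, we get $\Gamma_0\le-\omega$ and $\Gamma_0\ge\omega$ respectively. So $u^+_0$ encodes $-\min(z,z')\circ\phi_j$ outside a fraction $5\eta$ of the blocks. By Lemma~\ref{lem:generate}, every element of $\{\pm1\}^G$ is encoded in register $0$ by some policy of $\mathcal{U}$, outside a fraction $5c_0\eta$ of the blocks.

\emph{All registers can be filled.} We show by induction on $j\le M$ that, for any $a_1,\dots,a_j\in\{\pm1\}^G$, some policy of $\mathcal{U}$ encodes $(1,a_1,\dots,a_j)$ in registers $0,\dots,j$, outside a fraction $(j+1)(5c_0+1)\eta$ of the blocks. For $j=0$, take $u^\circ$. For $j\ge1$, the previous paragraph gives $u'$ encoding $a_1$, and the induction hypothesis gives $u''$ encoding $(1,a_1a_2,\dots,a_{j-1}a_j)$. Claim $(*)$ and \eqref{eq:step} complete the step.

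Now let $\pi$ be a deterministic policy, with register contents $a_1,\dots,a_M$. In the last step of the induction, $\Gamma$ has these signs, with $|\Gamma|\ge\omega$, outside a fraction $(M+1)(5c_0+1)\eta$ of the blocks. Only $\ell+2$ states per block lie outside registers $1,\dots,M$. Equation~\eqref{eq:step} therefore gives
\[
\mathrm{dist}_\nu(\pi,\Pi)\le\frac{\ell+2}L+(M+1)(5c_0+1)\eta+\eta\le\delta+cE ,
\]
where $c$ depends only on $\gamma$ and $\delta$. The bound extends to stochastic policies because the distance to a convex set is convex.

\emph{Size of $\Pi$.} Each $y\in\{\pm1\}^\s$ has some $u\in\Pi$ with $\|y-u\|_1\le2x|\s|$, and so $\|y-u\|_2^2\le4x|\s|$. For $y$ uniformly random, the expected squared Euclidean distance to an affine subspace is at least its codimension. Hence $|\s|-\dim\Pi\le4x|\s|$. Moreover $\langle y,u\rangle\ge(1-2x)|\s|$, so any set whose convex hull is $\Pi$ has an element satisfying the same inequality. By Hoeffding's inequality, one element does so for at most a fraction $\exp(-(1-2x)^2|\s|/2)$ of the vectors $y$.
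\end{proof}

\section{Discussion}
\label{sec:discussion}

We have shown that good local optima can always be obtained at a cost independent of the number of states, while small greedy complexity cannot. We now place these results in the literature, return to the comparison between LPS and DPI, and examine the cost of the repair.

\subsection{Closely related analyses}

The result closest to Theorem~\ref{th:repair} is due to \citet{BR24}. For finite-horizon problems with separate parameters at each period, they show that closure can be replaced by the presence of an optimal policy in the space. The periods provide an order for backward induction, as in Policy Search by Dynamic Programming \citep{BKNS03}. A discounted problem with stationary policies has no such order, and their Example~1 shows that the statement fails there. Our contribution is to let the mixture weight play the role of time. Overridden values themselves are a classical tool for $\epsilon$-soft policies \citep{SB98}.

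\citet{DQ26} obtain near-optimal critical points for a modified objective, in which a sampled deterministic policy is kept for several steps. Their method does not need to know the MDP, but it does not describe the local optima of $J_\nu$. \citet{SKM25} work under a gradient dominance condition that is weaker than closure. Theorem~\ref{th:approx} shows that, when $C_\nu$ is bounded, an inequality of this form can always be arranged by a polynomial enlargement, with a large constant.

\citet{Russo23} gives a guarantee without concentrability for state aggregation, provided that the action values of \emph{all} aggregated policies vary by at most some $\epsilon_\phi$ within each cell. This condition is also circular. It implies $\e'_\nu\le2\epsilon_\phi$, as one sees by playing in each cell an action that is greedy at one of its states. On the MDPs of Theorem~\ref{th:closure}, a small enough $\epsilon_\phi$ thus requires almost one cell per state.

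Removing bad local optima by enlarging a model is a known idea for neural networks \citep{LSLS18}. In an MDP it is easy if convexity is given up. For a fixed $\nu>0$, one extra parameter can move the state-action occupancy measure linearly towards an optimal one, and $J_\nu$ is affine in this parameter. The resulting space does not contain the mixtures of its members in general.

The ingredients of Lemma~\ref{lem:generate} are classical. They are expander codes and their decoder \citep{Tanner81,SS96,Zemor01}, their symmetric version on Cayley graphs \citep{KW16}, formulas that tolerate unknown inputs \citep{Huffman57}, and the use of repeated local decoding against faults \citep{Taylor68}. We are not aware of an earlier use of them for policy spaces.

\subsection{Relations to approximate dynamic programming}

\citet{SG13} describe a trade-off between LPS and DPI. The former has the better concentrability coefficient, but its error term may be larger because it needs stochastic policies. Theorem~\ref{th:closure} shows how large this second effect can be. Table~\ref{tab:cost} summarizes the comparison.

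\begin{table}[ht]
\centering
\caption{Worst-case size of a space containing $m\ge2$ given policies, for fixed $\gamma$ and fixed small $\delta$}
\label{tab:cost}
\begin{tabular}{|l|l||l|}
\hline
space & requirement & size \\ \hline\hline
finite (DPI) & $\e'_\nu\le\delta$ & $O(mH\log(H/\delta))$ policies \\ \hline
convex (LPS) & $\e'_\nu\le\delta$ or $\e_\nu\le\delta$ & dimension $\Omega(|\s|)$, and $2^{\Omega(|\s|)}$ vertices \\ \hline
convex (LPS) & all local optima $\delta$-optimal & dimension at most $D(m,\gamma,\delta)$ \\ \hline
convex (LPS), $C_\nu\le C$ & the same, in $\nu$-expectation & at most $m^{c(\gamma,C,\delta)}$ vertices \\ \hline
\end{tabular}
\end{table}

\textbf{Closing a finite space.} Add an optimal policy $\pi_*$, and the first $k=\lceil H\log(2H/\delta)\rceil$ iterates of exact policy iteration from each given policy. Every policy other than a last iterate then has a greedy policy in the set. A last iterate $\pi$ satisfies $\|v_*-v_\pi\|_\infty\le2H\gamma^k\le\delta$, so $Tv_\pi-T_{\pi_*}v_\pi\le\gamma P_{\pi_*}(v_*-v_\pi)\le\delta$. This gives the first line of the table.

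\textbf{Closing a convex space.} In Theorem~\ref{th:closure}, DPI has zero error term with two policies. Their convex hull contains the uniform policy. Taking $\delta=\frac1{16}$ in that theorem, every convex space that contains this hull and has dimension at most $|\s|/2$ satisfies $\e'_\nu\ge\frac1{16c}$ and $\e_\nu\ge\frac{1-\gamma}{16c}$. These constants are very small, but they depend only on $\gamma$. The effect is not due to poor coverage, by (i), nor to a long horizon, since $\gamma$ is arbitrary. It is a limit of the greedy complexity as a certificate, and does not say that LPS fails on these problems.

\subsection{Consequences and limits of our analysis}

\textbf{The cost of the repair.} Our bound on $D(d,\gamma,\delta)$ is a tower of exponentials of height $O(H)$, and we do not claim that it is tight. The next result shows that the dimension must grow with both the horizon and the accuracy. In particular, Theorem~\ref{th:repair} is false for $\delta=0$.

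\begin{theorem}
\label{th:lower}
For $0<\delta<1$, any bound valid in Theorem~\ref{th:repair} satisfies $D(0,\gamma,\delta)\ge\frac{\log(1/\delta)}{2\log(1/\gamma)}$.
\end{theorem}
\begin{proof}
Let $N$ be the ceiling of the right-hand side and let $c_i=\gamma^{2(N-i)}$, so that $c_1>\delta$. Take states $1,\dots,N$ and an absorbing state $N+1$ with zero reward. In state $i\le N$, one action moves to $i+1$ with zero reward, and the other moves to $N+1$ with reward $-c_i$. Then $v_*=0$. If $x_i$ is the probability of the first action, the loss $\Lambda=-v_x$ satisfies $\Lambda_i=(1-x_i)c_i+\gamma x_i\Lambda_{i+1}$.

Let $\Pi$ be a convex space of dimension less than $N$ that contains a policy with $x=0$. The faces $F_i=\{x\in\Pi:x_1=\dots=x_i=0\}$, with $F_0=\Pi$, are nonempty and nested, and each strict inclusion lowers the dimension. So $F_{i-1}=F_i$ for some $1\le i\le N$. If $i=1$, every policy of $\Pi$ has $\Lambda_1=c_1$, including the best one.

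Otherwise, let $\Phi=x_1+\dots+x_{i-1}$. By compactness, there is $\varrho>0$ such that on $\Pi\cap\{\Phi\le\varrho\}$ we have $x_j\le\frac{1-\gamma}2$ for all $j\le i$. On this set, for $j<i$,
\[
\Lambda_j-c_j=x_j(\gamma\Lambda_{j+1}-c_j)\ge x_jc_j\Big(\frac{1-x_{j+1}}\gamma-1\Big)\ge\frac{1-\gamma}2\,c_1x_j .
\]
Wherever $\Phi=\varrho$, the sum $\sum_{j<i}\Lambda_j$ thus exceeds its value at $x=0$ by a fixed positive amount. For $\nu>0$ close enough to the uniform distribution on $\{1,\dots,i-1\}$, a maximizer of $J_\nu$ over $\Pi\cap\{\Phi\le\varrho\}$ must then have $\Phi<\varrho$. It is a local maximum over $\Pi$, and it has $\Lambda_1\ge c_1>\delta$.
\end{proof}

\textbf{Knowledge of the MDP.} The stack depends on the MDP, so Theorems~\ref{th:repair} and \ref{th:approx} are existence results and not learning algorithms. The MDP need not be known exactly, however. Suppose that it belongs to a family of $F$ models with the same states, actions and discount factor, all with $C_\nu\le C$. At each level of the proof of Theorem~\ref{th:approx}, add the greedy policies of every model. Then $F|\pol_k|\le(F|\pol_{k-1}|)^{n+1}$, and the analysis is unchanged. A single space with at most $(mF)^{c(\gamma,C,\delta)}$ vertices thus has the guarantee in all $F$ models.

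\textbf{Design of policy spaces.} A stack differs from the plain convex hull of the added policies in that it limits their weights. Policies that first appear at level $k$ or above can receive at most a share $(K-k+1)/K$ of the mixture, and the induction rests on this limit. It is easy to handle in a conservative update, since maximizing a linear function over a stack amounts to maximizing it over each level separately.

\section{Conclusion}
\label{sec:conclusion}

Any convex policy space can be enlarged so that all of its local optima are nearly optimal, at a cost independent of the number of states. Greedy closure, the usual explanation for this property, can be far more demanding: it may hold for two deterministic policies and yet force any convex space that contains them to be nearly tabular.

Three questions remain open. The first is the true growth of $D(d,\gamma,\delta)$, which lies between the bound of Theorem~\ref{th:lower} and a tower. The second is whether Theorem~\ref{th:approx} holds with a factor of $\epsilon$ that is polynomial in $C$ and $H$. The third is whether its coefficient $C_\nu$ can be replaced by the smaller coefficient of \eqref{eq:sg}, which involves only the optimal policy.

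\end{document}
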